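# Bayesian Dirichlet mixture model for multivariate extremes: the critical dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The angular measure of a $d$-variate extreme value distribution is mostly used through its integrals. An average of $n$ independent angles estimates these at rate $n^{-1/2}$, whatever $d$. We find the dimensions in which a Bayesian Dirichlet mixture does as well. The prior has Dirichlet process weights and log-normal concentrations, and one balancing component enforces the moment constraint. Consider independent angles from an arbitrary angular measure whose second moment matrix is bounded below by a small constant. Up to logarithmic factors, the worst-case posterior error is exactly $n^{-1/\max(2,d-2)}$ for the stable tail dependence function, and $n^{-\min(1/2,\,2/(d-1))}$ for a $C^2$ test function. The parametric rate thus holds uniformly if and only if $d\le4$ in the first case and $d\le5$ in the second. The upper bounds follow from an inequality valid for every non-degenerate data set whose coordinates are at least polynomially small. It has an extra term for the data's violation of the moment constraint, and needs no density, no independence and no knowledge of the margins.

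*Keywords:* multivariate extremes, Dirichlet mixtures, posterior contraction, linear functionals, Pólya urn

## 1. Introduction

The probability that several variables are large together is approximated by an integral with respect to the angular measure, a distribution on the simplex with prescribed mean. Boldi and Davison (2007) modeled this measure by a mixture of Dirichlet densities, and Sabourin and Naveau (2014) made Bayesian inference in that model practicable. To judge a fit, the latter integrate it against test functions and divide the error by the standard deviation of the empirical average. They obtain ratios of order one in dimensions three and five, and go no further. This leaves a basic question. The model is defined in every dimension, but in which dimensions is its posterior as reliable as the empirical average?

Existing theory does not answer it. Sabourin and Naveau prove weak consistency on the Kullback–Leibler closure of their model. Padoan and Rizzelli (2022) prove consistency of Bernstein priors for max-stable laws in any dimension, assuming a continuous angular density. Contraction rates for mixtures concern smooth densities (Rousseau, 2010; Shen et al., 2013), and imply only non-parametric rates for integrals. Recent work on Dirichlet process mixtures still assumes Kullback–Leibler support (Bariletto and Walker, 2026) or a finite true mixture (Ascolani, 2026). Root-$n$ estimation of integrals by a density estimator is the plug-in problem of Bickel and Ritov (2003). The closest Bayesian results are Bernstein–von Mises theorems (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015; Franssen et al., 2024; Rosa, 2026). They treat other priors or other functionals, at a regular true distribution. The first two also show that adaptive priors can bias a functional.

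We answer the question for an untruncated version of the model with Dirichlet process weights (section 2). Over non-degenerate angular measures, with no smoothness assumption, the worst-case posterior errors for independent angles are as follows, up to powers of $\log n$ (section 3).

| | $d\le4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|
| Stable tail dependence function | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/(d-2)}$ |
| One $C^2$ test function | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2/(d-1)}$ |

The upper bounds compare the posterior directly with the empirical measure of a fixed data set, so they also apply to rank-based angles. To our knowledge, no near root-$n$ bound for a mixture with free locations and scales was available without regularity of the sampling law.

The method (section 4) is to perturb a posterior draw in ways that cost little prior mass, and to note that the likelihood cannot then increase much. Several ingredients are borrowed. Changes of measure in the prior are central to Castillo and Rousseau (2015), and vector fields on the parameter space to Rosa (2026). Compression of a mixture by moment matching follows Ghosal and van der Vaart (2001), and the sum over dyadic scales goes back to Dudley (1969). The identity that refines a Dirichlet component is the source of the non-identifiability studied by Nguyen and Gupta (2026). Section 5 discusses the limits of the results, and the appendices contain the proofs.

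## 2. Background and notations

### 2.1. Angular measures and tail probabilities

Let $d\ge2$ and $D=d-1$. Let $\mathbf S_d=\{w\in[0,1]^d:\sum w_i=1\}$, with center $\gamma_0=(1/d,\dots,1/d)$. We write $Pg=\int g\,dP$, and $|\cdot|$ is the Euclidean norm. Logarithms, square roots and quotients of vectors are taken coordinatewise.

An *angular measure* is a probability $H$ on $\mathbf S_d$ with mean $\gamma_0$. For any probability $P$ on $\mathbf S_d$, put
$$\ell_P(x)=d\int\max_i x_iw_i\,dP(w),\qquad x\in[0,1]^d .$$
If $X$ has unit Fréchet margins and angular measure $H$, then $t\Pr(X_i>t/x_i\text{ for some }i)\to\ell_H(x)$, the stable tail dependence function. The limit for a joint excess of all thresholds is a signed sum of $2^d-1$ values of $\ell_H$. A uniform bound on $\ell$ therefore covers it too.

### 2.2. Dirichlet mixtures

A parameter $\alpha\in(0,\infty)^d$ is always written $\alpha=\nu\mu$, with concentration $\nu=\sum\alpha_i$ and mean vector $\mu$. Its Dirichlet density is $\varphi_\alpha$, and $E_\alpha$ is the corresponding expectation. A mixing distribution $G$ defines a density $h_G=\int\varphi_\alpha\,dG$ and a law $H_G$, with mean $m(G)=\int\mu\,dG$. Data $W_1,\dots,W_n$ have empirical measure $P_n$ and likelihood $L(G)=\prod_kh_G(W_k)$.

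### 2.3. Prior definition

Fix $a,\chi,\nu_*>0$ and an eccentricity $\mathsf e\in(0,1)$. Under $G_0$, let $\mu$ be Dirichlet$(\chi,\dots,\chi)$ and let $\nu$ be independent and log-normal. Let $\pi$ be the Dirichlet process with base measure $aG_0$.

We center a draw $G$ by one step of the barycentric construction of Sabourin and Naveau (2014). With $m=m(G)$, set
$$T=\frac1{d\max_im_i-1},\qquad p=\frac{\mathsf eT}{1+\mathsf eT},\qquad \mu_*=\gamma_0+\mathsf eT(\gamma_0-m),$$
$$\bar G=pG+(1-p)\,\delta_{\nu_*\mu_*},$$
and $\bar G=G$ if $m=\gamma_0$. The coordinates of $\mu_*$ are at least $(1-\mathsf e)/d$, and $m(\bar G)=\gamma_0$.

The random angular measure is $H=H_{\bar G}$, and the posterior is
$$\pi_n(dG)\propto L(\bar G)\,\pi(dG).$$
It is proper for all interior data, by (A.2) below and the finiteness of log-normal moments. The prior does not depend on $n$.

## 3. Accuracy of the posterior

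Throughout, $\Lambda=\log n$ and
$$r_n=n^{-\min(1/2,\,2/(d-1))},\qquad \rho_n=n^{-1/\max(2,\,d-2)} .$$
Note that $n^{-1/2}\le r_n\le\rho_n$.

### 3.1. Upper bounds

Given constants $A,\lambda>0$, we ask two things of the data.

- **(R1)** Every coordinate of every $W_k$ is at least $n^{-A}$.
- **(R2)** The matrix $P_n[ww^\top]$ has all eigenvalues at least $\lambda$.

Angles computed from ranks satisfy (R1) as soon as $n$ is at least a fixed positive power of the total sample size. Condition (R2) says that the angles are not concentrated near one hyperplane. It allows ties, and concentration near the faces or the vertices. The data need not satisfy the moment constraint, and we put $\delta_n=|P_nw-\gamma_0|$.

**Theorem 1.** *There are $\kappa$ and $n_0$, depending only on $d,A,\lambda$ and the hyper-parameters, such that the following holds for all $n\ge n_0$ and all data satisfying (R1) and (R2).*

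*(a) For each $g$ with $\|g\|_{C^2}\le1$,*
$$\pi_n\big(|Hg-P_ng|>\Lambda^\kappa(r_n+\delta_n)\big)\le e^{-\Lambda^2}.$$

*(b)*
$$\pi_n\big(\|\ell_H-\ell_{P_n}\|_\infty>\Lambda^\kappa(\rho_n+\delta_n)\big)\le e^{-\Lambda^2}.$$

For any angular measure $H_0$, evaluation at the unit vectors gives $\delta_n\le\|\ell_{P_n}-\ell_{H_0}\|_\infty$. Hence, with the same posterior probability,
$$\|\ell_H-\ell_{H_0}\|_\infty\le2\Lambda^{\kappa}\big(\rho_n+\|\ell_{P_n}-\ell_{H_0}\|_\infty\big).\tag{1}$$
Threshold bias, marginal estimation and serial dependence enter (1) only through the error of the empirical estimator. For $d\le4$, and under (R1) and (R2), any rate for that estimator, down to $n^{-1/2}$, passes to the posterior up to logarithms.

Let $\mathcal H_\lambda$ be the set of all angular measures with $H_0[ww^\top]\ge2\lambda I$. By a *sample from $H_0$* we mean $n$ independent draws, where a draw $w$ with a coordinate below $n^{-2}$ is replaced by $(1-1/n)w+\gamma_0/n$. This gives a likelihood to boundary points. Hoeffding's inequality, with a grid of mesh $1/n$ for $x$, turns Theorem 1 into the following.

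**Corollary 1.** *Let $\|g\|_{C^2}\le1$. For some $\kappa$, with sampling probability tending to one uniformly in $H_0\in\mathcal H_\lambda$, the posterior gives mass at least $1-2e^{-\Lambda^2}$ to*
$$\{\,|Hg-H_0g|\le\Lambda^\kappa r_n,\ \ \|\ell_H-\ell_{H_0}\|_\infty\le\Lambda^\kappa\rho_n\,\}.$$

### 3.2. Lower bounds

No estimator improves uniformly on $n^{-1/2}$, even along a segment joining two angular measures. In the remaining dimensions, the exponents of Corollary 1 are exact for this posterior.

**Theorem 2.** *In each case below, there are $\lambda>0$, $\kappa$ and absolutely continuous $H_{0,n}\in\mathcal H_\lambda$ such that, with probability tending to one for a sample from $H_{0,n}$, the displayed event has posterior mass at least $1-e^{-\Lambda^2}$.*

*(a) If $d\ge5$: with $x$ ranging over $(1,1,0,\dots,0)$, $(1,\frac12,0,\dots,0)$ and $(\frac12,1,0,\dots,0)$,*
$$\max_x|\ell_H(x)-\ell_{H_{0,n}}(x)|\ge\Lambda^{-\kappa}\,n^{-1/(d-2)} .$$
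*The same holds for one singular $H_0\in\mathcal H_\lambda$ that does not depend on $n$.*

*(b) If $d\ge6$: with $g(w)=\big(|w-\gamma_0|^2-(2d)^{-2}\big)^2$,*
$$Hg-H_{0,n}\,g\ge\Lambda^{-\kappa}\,n^{-2/(d-1)} .$$

Part (a) involves only two of the variables. Fitting five variables jointly can thus destroy the parametric rate for a bivariate tail probability.

The polynomial in (b) is a linear combination of Dirichlet densities with positive integer parameters summing to $d+4$. So for $d\ge6$, the largest error ratio of Sabourin and Naveau (2014, equation (19)) among these test functions can grow like a power of $n$. For $d\le5$, Corollary 1 bounds the ratio by a power of $\log n$, for every $C^2$ test function whose variance is bounded below.

## 4. Perturbing a posterior draw

From now on $n$ is large. The letters $C,c$ denote positive constants depending only on $d,A,\lambda$ and the hyper-parameters. **The notation $X\lesssim Y$ means $X\le\Lambda^CY$.**

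We first study the *free posterior* $\pi_n^0(dG)\propto L(G)\pi(dG)$, which ignores the constraint. Fix $s\in[\Lambda^2,n]$ and put $\eta=\sqrt{s/n}$. A property of $G$ is *typical* if its $\pi^0_n$-probability is at least $1-n^Ce^{-s}$. Polynomially many typical properties, with uniform constants, hold together typically.

Near the mean of a component, a test function splits into a constant, a term linear in $\log w$, and a remainder. The constant is controlled by reweighting the components, and the linear term by moving their means. For the remainder, each component is refined by a Pólya urn, which leaves the density unchanged, and the pieces are tilted. At scale $2^{-j}$ this takes about $\min(n,2^{jD})$ new components, and the remainder has size $4^{-j}$. The error is therefore $4^{-j}\min(1,2^{jD}/n)^{1/2}$, whose maximum is of order $r_n$. Along the kinks of $\max_ix_iw_i$, the size is $2^{-j}$ and the count is $2^{j(D-1)}$, which gives $\rho_n$. Appendices A to C make this precise.

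**Proposition 1.** *Assume (R1), and let $\|g\|_{C^2}\le C$. Typically,*
$$|H_Gg-P_ng|\lesssim r_n+\eta,\qquad\|\ell_{H_G}-\ell_{P_n}\|_\infty\lesssim\rho_n+\eta .$$

The constraint is then restored at a small price (Appendix D). Put $\bar r_n=r_n+\delta_n$, and let $B^+$ be the closed $1/n$-neighborhood of a closed set $B$.

**Proposition 2.** *Assume (R1) and (R2). For every $C$-Lipschitz $g$ and every closed $B\subset\mathbb R$,*
$$\pi_n(Hg\in B)\le\exp(\Lambda^Cn\bar r_n^2)\;\pi_n^0(H_Gg\in B^+).$$

*Proof of Theorem 1.* Take $s=\Lambda^{C'}n\bar r_n^2$, with $C'$ large compared with the constants of both propositions. If $s>n$, the theorem is trivial for large $\kappa$. Otherwise $\eta\lesssim\bar r_n$. Since $n\bar r_n^2\ge1$, the two propositions give (a). They also give (b) at any one $x$, with failure probability at most $n^{-d}e^{-\Lambda^2}$. A union bound over $x\in\{1/n,\dots,1\}^d$ concludes, because $\ell$ is Lipschitz. ∎

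## 5. Discussion

For up to four variables, the posterior reproduces all empirical tail probabilities of any data set satisfying (R1) and (R2), to within $n^{-1/2}+\delta_n$ and logarithmic factors. From five variables on, no such guarantee exists. The posterior keeps much of its mass on components that are not much narrower than the spacing of the data, and such components blur thin features of the angular measure. This is a worst-case statement, and does not say that a given smooth density is poorly estimated. It does suggest fitting only the variables involved in the event of interest.

We have not optimized the logarithmic factors, and we prove no coverage guarantee for credible sets. The theorems concern the prior of section 2.3, not the finite-mixture prior of Sabourin and Naveau (2014). Dirichlet process weights matter in Lemma 4, where arbitrarily many components are reweighted at bounded prior cost. The rates for a prior on a finite number of components remain open.

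## Appendix A. Replacing part of a mixture

### A.1. Preliminaries

We use four facts about $\pi$. The first three are in Ghosal and van der Vaart (2017, Chapters 4 and 5).

- **(P1)** The atoms of $G$ are i.i.d. from $G_0$. They are independent of the weights, which arise by Beta$(1,a)$ stick-breaking.
- **(P2)** The masses of the sets of a finite partition are normalized independent gamma variables, with shapes $aG_0(\cdot)$. They are independent of the normalized restrictions of $G$ to these sets, which are independent Dirichlet processes.
- **(P3)** Under $\pi_n^0$, attach to each $W_k$ a label with law proportional to $\varphi_\alpha(W_k)G(d\alpha)$, independently given $G$. Given the labels, $G$ is a Dirichlet process whose base measure is $aG_0$ plus a unit mass at each label. Given the partition of the data into clusters of equal labels, the distinct labels are independent. Each has law proportional to $\prod\varphi_\alpha(W_k)\,G_0(d\alpha)$, the product being over its cluster.
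- **(P4)** If $|f|\le1$ and $G^f\propto e^fG$, the law of $G^f$ has density $e^{-aG_0f}(Ge^{-f})^{-a}\le e^{2a}$ with respect to $\pi$. This is the multiplicative quasi-invariance of the gamma process (Tsilevich et al., 2001), with the total mass integrated out.

Let $K(z,w)=\sum z_i\log(z_i/w_i)$. We have $|\sqrt z-\sqrt w|^2\le K(z,w)$ and $|z-w|^2\le2K(z,w)$. If $w$ is a data point, (R1) also gives
$$K(z,w)\le A\Lambda,\qquad K(z,w)\le C\Lambda|\sqrt z-\sqrt w|^2 .\tag{A.1}$$
The second bound follows from $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$.

Put $\varsigma(t)=t^te^{-t}/\Gamma(t)$ and $c_\alpha=\prod_i\varsigma(\alpha_i)/\varsigma(\nu)$. Then $\varphi_\alpha(w)=c_\alpha e^{-\nu K(\mu,w)}/\prod w_i$. The digamma function satisfies $0<\log t-\psi(t)<1/t$, so $\varsigma$ increases and $\varsigma(t)/t$ decreases. Also $\varsigma(t)\le\min(t,\sqrt t)$. Hence
$$\varphi_\alpha(w)\le\frac{\nu^{D/2}e^{-\nu K(\mu,w)}}{\prod w_i},\qquad E_\alpha e^{\nu K(\mu,w)/2}=\frac{c_\alpha}{c_{\alpha/2}}\le2^d .\tag{A.2}$$

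Say that $\alpha$ *sees* $w$ if $\min(\nu,n^2)K(\mu,w)\le\Lambda^2$. By (A.2), for a data point $w$,
$$\min(\nu,n^2)K(\mu,w)>\Lambda^2/2\quad\Longrightarrow\quad\varphi_\alpha(w)\le n^{-10}.\tag{A.3}$$

We need two continuity properties. First, at a data point, $\alpha\mapsto\varphi_\alpha(w)$ is bounded by $n^C$ and is $n^C$-Lipschitz on $\{\nu\le2n^2\}$. Indeed, $|\partial_i\log\varphi_\alpha(w)|\le A\Lambda+(\nu+1)/\alpha_i$ and $c_\alpha\le\alpha_i\nu^{(d-2)/2}$.

Second, if $g$ is $C$-Lipschitz, then $\alpha\mapsto E_\alpha g$ is $C$-Lipschitz on $\{\nu\ge1/2\}$. For $\alpha\le\alpha'$, a Dirichlet$(\alpha')$ vector can be written $(1-V)X+VX'$, with $X$ Dirichlet$(\alpha)$ and $EV=1-\nu/\nu'$. Two general parameters are compared through their coordinatewise maximum.

### A.2. Regions

A *region* is a Borel set $R$ with $\{\nu\le d\}\subset R\subset\{\nu\le n^2\}$. It may depend on the data, but not on $G$. An *$R$-modification* of $G$ is a probability measure whose restriction to $R^c$ is a multiple of that of $G$.

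The *level* of $\alpha$ is the least integer $l\ge0$ with $\nu\le4^l$. A *cell* of level $l$ is the set of $w$ for which $\sqrt w$ lies in a given dyadic cube of side $2^{-l}$. Let $N(R)$ count the pairs $(l,\mathfrak c)$, with $\mathfrak c$ a cell of level $l$, such that some $\alpha\in R$ of level $l$ sees a data point in $\mathfrak c$. Since $\sqrt w$ lies on the unit sphere,
$$1\le N(R)\lesssim n,\qquad N(\{\nu\le t\})\le Ct^{D/2}.$$

Let $\varepsilon=n^{-C_0}$, with $C_0$ a large constant. Let $R^+$ be the union of the cubes of the $\varepsilon$-grid of $(0,\infty)^d$ that meet $R$. Let $G^{\rm out}$ be the normalized restriction of $G$ to the complement of $R^+$. Conditional expectations given $G^{\rm out}$ are defined for every value of $G^{\rm out}$ by (P2).

**Lemma 1.** *Let $g$ be $C$-Lipschitz with values in $\mathbb R$ or $\mathbb R^d$, let $B$ be closed, and put*
$$Z_B(G)=E_\pi\big[L(G)\,\mathbf 1\{H_Gg\in B^+\}\mid G^{\rm out}\big].$$
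*Every $R$-modification $G'$ of $G$ with $H_{G'}g\in B$ satisfies $L(G')\le\exp(\Lambda^CN(R))\,Z_B(G)$.*

*Proof.* We simplify the part of $G'$ lying in $R^+$, and then bound the prior mass of a neighborhood of the result.

*Rounding.* With $e_i$ the unit vectors,
$$\varphi_\alpha=\sum_i\mu_i\,\varphi_{\alpha+e_i}.$$
Use this once on the parameters with $\nu<1$. The density is unchanged, and the new parameters lie in $R$. Then move the mass of each cube to one point of $R$ in that cube, choosing $\mathbf 1=(1,\dots,1)$ in the cube that contains it. The density at the data and the integral of $g$ change by at most $n^C\varepsilon$.

*Moment matching.* For a counted pair $(l,\mathfrak c)$, let $R_{l,\mathfrak c}$ be the set of $\alpha\in R$ of level $l$ that see a data point in $\mathfrak c$. Fix a data point $z\in\mathfrak c$. For $\alpha\in R_{l,\mathfrak c}$ and any data point $w\in\mathfrak c$, we have $\sqrt\nu\,|\sqrt\mu-\sqrt w|\le\Lambda+\sqrt d$. By (A.1),
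$$|\alpha\cdot\log(w/z)|=\nu|K(\mu,z)-K(\mu,w)|\le C\Lambda^3 .$$
In the identity
$$\varphi_\alpha(w)=\varphi_\alpha(z)\,e^{\alpha\cdot\log(w/z)}\prod_i(z_i/w_i),$$
the exponential can thus be replaced by its Taylor polynomial of degree $\lceil\Lambda^4\rceil$, with total error at most $n^{-10}$.

By Carathéodory's theorem, there is a measure on $\lesssim N(R)$ of the chosen points with the same mass, the same integral of $E_\alpha g$, and the same integrals of all the functions
$$\mathbf 1_{R_{l,\mathfrak c}}(\alpha)\,\varphi_\alpha(z)\prod_i\alpha_i^{k_i},\qquad\sum_i k_i\le\lceil\Lambda^4\rceil .$$
Together with (A.3), this shows that substituting it changes the density at each data point by at most $2n^{-10}$.

*Thickening.* Multiply the whole resulting probability measure by $1-2n^{-2}$, and add $n^{-2}G^{\rm out}+n^{-2}\delta_{\mathbf 1}$. Call the result $G''$. Since $\varphi_{\mathbf 1}\ge1$, at the data
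$$h_{G''}\ge(1-2n^{-2})h_{G'}+n^{-2}/2 .$$
The measure $G''$ charges $k\lesssim N(R)$ cubes of $R^+$, and gives mass at least $n^{-2}$ to the complement of $R^+$.

Suppose that $\tilde G^{\rm out}=G^{\rm out}$, and that the masses of these $k+1$ sets under $\tilde G$ and $G''$ differ by at most $Ck\varepsilon$ in total. For large $C_0$, we get $h_{\tilde G}\ge(1-3n^{-2})h_{G'}$ at the data. So $L(\tilde G)\ge L(G')/2$, and also $H_{\tilde G}g\in B^+$.

Each of the $k+1$ sets has $G_0$-mass at least $e^{-C\Lambda^2}$. Its gamma variable in (P2) therefore falls in any prescribed interval $[t,t+\varepsilon]\subset[0,2]$ with probability at least $e^{-C\Lambda^2}$. The gamma variable of the rest of $R^+$ is below $\varepsilon$ with probability at least $n^{-C}$. The required event for $\tilde G$ thus has conditional probability at least $\exp(-\Lambda^CN(R))$. ∎

Call an atom of $G$ *heavy* if its weight is at least $\varepsilon$. Put $\eta_R^2=\eta^2+N(R)/n$.

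**Lemma 2.** *For each region $R$, typically:*

*(a) $P_n\log(h_{G'}/h_G)\lesssim\eta_R^2$ for all $R$-modifications $G'$ of $G$;*

*(b) $G$ has $\lesssim n\eta_R^2$ heavy atoms in $R$, and its other atoms in $R$ have total weight at most $n^2\varepsilon$.*

*Proof.* Let $Z=E_\pi[L\mid G^{\rm out}]$. Clearly $\pi_n^0(L<e^{-s}Z)\le e^{-s}$. Lemma 1, with $g=0$, gives (a).

Let $\mathcal E$ be the event that no $k$ atoms carry more than $1-\varepsilon$ of the normalized restriction of $G$ to $R^+$. This event is independent of $G^{\rm out}$. By stick-breaking, $\pi(\mathcal E)$ is at most the probability that a Poisson variable with mean $a\log(1/\varepsilon)$ is at least $k$. So $\pi(\mathcal E)\le n^Ce^{-k}$. Lemma 1 with $G'=G$ gives $\pi_n^0(\mathcal E)\le\exp(\Lambda^CN(R))\,\pi(\mathcal E)$. Taking $k=\lceil\Lambda^CN(R)+s\rceil$ proves (b). ∎

## Appendix B. Three moves

### B.1. Two joint laws

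Given $G$, define two laws for a pair $(\alpha,w)$.

- Under $\mathsf M$, draw $\alpha$ from $G$ and then $w$ from $\varphi_\alpha$.
- Under $\mathsf Q$, draw $w$ from $P_n$ and then $\alpha$ from $\varphi_\alpha(w)G(d\alpha)/h_G(w)$.

Under both, then draw independent unit vectors $\xi_1,\xi_2,\dots$, equal to $e_i$ with probability $w_i$. Put $\alpha^{[m]}=\alpha+\xi_1+\dots+\xi_m$. Under $\mathsf M$ this is a Pólya urn. Given its history up to a bounded stopping time $\tau$, the vector $w$ has density $\varphi_{\alpha^{[\tau]}}$.

The quantity to be bounded is $P_ng-H_Gg=(\mathsf Q-\mathsf M)g(w)$. The two laws have the same conditional distribution given $w$. If $h^U$ is the density of $w$ under the tilted law $e^U\mathsf M/\mathsf Me^U$, then $h^U/h_G=\mathsf M[e^U\mid w]/\mathsf Me^U$. Jensen's inequality, used as in the EM algorithm, gives
$$P_n\log(h^U/h_G)\ge\mathsf QU-\log\mathsf Me^U .\tag{B.1}$$

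Define $J$ by $n\le4^J<4n$. For $0\le j\le J$, let $m_j=\max(0,\lceil4^j-\nu\rceil)$, and write
$$\alpha_{(j)}=\alpha^{[m_j]}=\nu_{(j)}\mu_{(j)},\qquad K_j=K(\mu_{(j)},w).$$
Always $\nu_{(j)}\ge4^j$. If $\nu<4^j$ then $\nu_{(j)}<4^j+1$, and otherwise $\alpha_{(j)}=\alpha$. By (A.2),
$$\mathsf M[\exp(4^jK_j/2)\mid\alpha]\le2^d.\tag{B.2}$$

Let $\bar\xi_m$ be the average of $\xi_1,\dots,\xi_m$. Let $\mathcal G$ be the event that

1. $\min(\nu,n^2)K(\mu,w)\le\Lambda^2/2$;
2. $\alpha$ is heavy, or $\nu>n^2$;
3. $mK(\bar\xi_m,w)\le\Lambda^2/2$ for $1\le m\le n^2$.

On $\mathcal G$, convexity of $K(\cdot,w)$ shows that every $\alpha^{[m]}$ with $m\le n^2$ sees $w$. In particular $4^jK_j\le\Lambda^2$.

**Lemma 3.** *Typically, $\mathsf M(\mathcal G^c)\le n^{-2}$ and $\mathsf Q(\mathcal G^c)\lesssim\eta^2$. Consequently $(\mathsf M+\mathsf Q)[(1+K_j)\mathbf 1_{\mathcal G^c}]\lesssim\eta^2$ for all $j$.*

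*Proof.* The method of types gives $\Pr(mK(\bar\xi_m,w)>t\mid w)\le(m+1)^de^{-t}$ (Cover and Thomas, 2006, Chapter 11). This handles condition 3 under both laws. Under $\mathsf M$, conditions 1 and 2 are handled by (A.2) and by Lemma 2(b) with $R=\{\nu\le n^2\}$.

At a data point, the atoms violating condition 1 or 2 contribute at most $2n^{-10}$ to $h_G$. It therefore suffices to bound the proportion of data points where $h_G<n^{-2}$. Take $G'=(1-1/n)G+\delta_{\mathbf 1}/n$. Then $\log(h_{G'}/h_G)$ is at least $\Lambda$ at these points and at least $-2/n$ at the others. By Lemma 2(a) with $R=\{\nu\le d\}$, the proportion is $\lesssim\eta^2$.

The last assertion follows from (A.1) under $\mathsf Q$, and from (B.2) and the Cauchy–Schwarz inequality under $\mathsf M$. ∎

### B.2. Reweighting, splitting and shifting

Below, $\Omega$ is a Borel set of parameters and $q=G(\Omega)$. Neither $\Omega$ nor the functions involved depend on $G$.

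**Lemma 4 (reweighting).** *If $|f(\alpha)|\le\mathbf 1_\Omega(\alpha)$, then typically $|(\mathsf Q-\mathsf M)f|\lesssim\eta\sqrt q+\eta^2$. In particular, $\mathsf Q(\Omega)\lesssim q+\eta^2$.*

*Proof.* For $|t|\le1$, (P4) shows that $L(G^{tf})/L(G)$ has $\pi_n^0$-mean at most $e^{2a}$. Typically this ratio is at most $e^s$ for all $t=\pm2^{-i}$ with $1/n\le|t|\le1$. Since $\log\mathsf Me^{tf}\le t\mathsf Mf+qt^2$, (B.1) yields
$$|t|\,|(\mathsf Q-\mathsf M)f|\le\eta^2+qt^2.$$
Choose $|t|$ within a factor two of $\min(1,\eta/\sqrt q)$. ∎

**Lemma 5 (splitting).** *Let $R$ be a region and $\tau$ a bounded stopping time of the urn. Let $U=u_0+u\cdot\log w$, where $u_0$ and $u$ are bounded and determined at time $\tau$. Assume that:*

1. *if $\alpha\notin R$, then $\tau=0$ and $U=0$;*
2. *if $\alpha\in R$, then $\alpha^{[\tau]}+tu\in R$ for all $|t|\le1$;*
3. *$U=0$ when $\alpha\notin\Omega$, and $\mathsf M[e^{|U|}\mid\alpha]\le C$.*

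*Then typically $|(\mathsf Q-\mathsf M)U|\lesssim\eta_R\sqrt q+\eta_R^2$.*

*Proof.* As a function of $w$, $e^{tU}\varphi_{\alpha^{[\tau]}}$ is a multiple of $\varphi_{\alpha^{[\tau]}+tu}$. Hence $h^{tU}=h_{G'}$ for an $R$-modification $G'$ of $G$. Moreover $e^{tU}\le1+tU+t^2e^{|U|}\mathbf 1_\Omega$. By (B.1) and Lemma 2(a),
$$|t|\,|(\mathsf Q-\mathsf M)U|\lesssim\eta_R^2+qt^2\qquad(|t|\le1).$$
Optimize over $t$. ∎

The terms $w_i-\mu_i-\mu_i\log(w_i/\mu_i)$ are non-negative and sum to $K(\mu,w)$. Thus, if $|v_i|\le C\mu_i$,
$$\Big|v\cdot\log(w/\mu)-\sum_i\frac{v_i}{\mu_i}(w_i-\mu_i)\Big|\le CK(\mu,w).\tag{B.3}$$
In particular $|v\cdot\log(w/\mu)|\le C(\sqrt K+K)$, with $K=K(\mu,w)$.

For a function $v(\alpha)$ that is Lipschitz in $\mu$, define
$$\beta_\Omega(v)=\frac1n\sum\frac{1+\|\partial_\mu v(\alpha)\|}{\nu},$$
the sum being over the heavy atoms $\alpha\in\Omega$ with $1\le\nu\le n^2$. Almost surely, the derivative exists at all of them.

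**Lemma 6 (shifting).** *Let $f(\alpha)\in\mathbb R$ and $v(\alpha)\in\mathbb R^d$ vanish outside $\Omega\cap\{\nu\ge1\}$. Assume that $|f|\le C$, $|v_i|\le C\mu_i$, $\sum v_i=0$, and that $v$ is $C\nu$-Lipschitz in $\mu$. Then typically*
$$\big|(\mathsf Q-\mathsf M)[f+v\cdot\log(w/\mu)]\big|\lesssim\eta\sqrt q+\eta^2+\beta_\Omega(v).$$

*Proof.* By (A.2), $E_\alpha K\le C/\nu$. So $f+v\cdot E_\alpha\log(w/\mu)$ is bounded, and Lemma 4 applies to it. What remains is the score $S=v\cdot(\log w-E_\alpha\log w)$. It satisfies $\mathsf MS=0$ and $|S|\le C(\sqrt K+K+\nu^{-1/2})$.

Let $S'$ be $S$ restricted to heavy atoms with $\nu\le n^2$. On $\mathcal G\cap\{\nu>n^2\}$ we have $|S|\lesssim1/n$. So Lemma 3 gives $\mathsf Q|S-S'|\lesssim\eta^2$.

For $|t|\le c$, let $T_t\alpha=\alpha+tv(\alpha)$ if $\nu\le n^2$, and $T_t\alpha=\alpha$ otherwise. This map preserves $\nu$ and positivity, and it is injective. Let $j_t(\alpha)$ be its Jacobian in $\mu$, multiplied by the ratio of the $G_0$-densities at $T_t\alpha$ and $\alpha$. Then, for $F\ge0$,
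$$\int F(T_t\alpha)j_t(\alpha)\,dG_0\le\int F\,dG_0 .$$
Almost everywhere on $\Omega\cap\{1\le\nu\le n^2\}$ we have $|\log j_t|\le C|t|(1+\|\partial_\mu v\|)/\nu$. Almost everywhere else, $j_t=1$.

Let $G_t$ be obtained by applying $T_t$ to the heavy atoms. Conditioning on the weights in (P1) gives
$$E_\pi\Big[L(G_t)\prod_{\rm heavy}j_t(\alpha)\Big]\le E_\pi L(G).$$
By Markov's inequality, typically, for all $t=\pm2^{-i}$ with $1/n\le|t|\le c$,
$$P_n\log(h_{G_t}/h_G)\le\eta^2+C|t|\beta_\Omega(v).$$

On the other hand, $\psi'(x)\le x^{-1}+x^{-2}$ and $\sum v_i^2(\alpha_i^{-1}+\alpha_i^{-2})\le C$. Taylor's formula gives $\log(\varphi_{\alpha+tv}/\varphi_\alpha)\ge tS-Ct^2\mathbf 1_\Omega$. By Jensen's inequality,
$$P_n\log(h_{G_t}/h_G)\ge t\,\mathsf QS'-Ct^2\mathsf Q(\Omega).$$
Use $\mathsf Q(\Omega)\lesssim q+\eta^2$ and optimize over $t$. ∎

## Appendix C. Proof of Proposition 1

Given $g$ and a bounded vector $b=b(\alpha)$, put
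$$v_i(\alpha)=\mu_i(b_i-\mu\cdot b),\qquad Y(\alpha,w)=g(\mu)+v(\alpha)\cdot\log(w/\mu).$$
Then $\sum v_i=0$ and, by (B.3),
$$|Y(\alpha,w)-g(\mu)-b\cdot(w-\mu)|\le CK(\mu,w).\tag{C.1}$$
With $Y_j=Y(\alpha_{(j)},w)$ and $U_j=Y_j-Y_{j-1}$,
$$g(w)=Y_0+\sum_{j=1}^JU_j+(g(w)-Y_J).\tag{C.2}$$
The variable $U_j$ vanishes when $\nu\ge4^j$. It is affine in $\log w$, with coefficients that sum to zero and satisfy
$$|v_i(\alpha_{(j)})-v_i(\alpha_{(j-1)})|\le C4^{-j}\alpha_{(j),i}.\tag{C.3}$$

Put $\theta_j^2=\min(1,2^{jD}/n)$ and $\vartheta_j^2=\min(1,2^{j(D-1)}/n)$. For all $j\ge0$,
$$4^{-j}\theta_j\le r_n,\qquad2^{-j}\vartheta_j\le\rho_n.\tag{C.4}$$
By Lemma 2(b), there are typically $\lesssim n(\theta_l^2+\eta^2)$ heavy atoms of level $l$ with $\nu\le n^2$. Summing over levels gives, for any $\Omega$,
$$\beta_\Omega(0)\lesssim r_n+\eta^2,\qquad\text{and}\qquad\beta_{\{\nu<t\}}(0)\lesssim t^{D/2-1}/n+\eta^2\quad(D\ge2,\ t\ge1).\tag{C.5}$$

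### C.1. Smooth test functions

We prove a weighted statement, which is also needed for the lower bound.

**Lemma 7.** *Let $\|g\|_{C^2}\le C$. Let $|\omega(\alpha)|\le\mathbf 1_\Omega(\alpha)$, where $\omega$ is $\nu$-Lipschitz in $\mu$. Typically,*
$$|(\mathsf Q-\mathsf M)[\omega(\alpha)g(w)]|\lesssim\sqrt q\,(r_n+\eta)+\eta^2+\beta_\Omega(\omega).$$

*Proof.* Take $b=\nabla g(\mu)$, so that $|g(w)-Y_j|\le CK_j$ by (C.1). Multiply (C.2) by $\omega$. By Lemma 3, the last term contributes $\lesssim4^{-J}+\eta^2\lesssim\eta^2$.

For $\omega Y_0\mathbf 1\{\nu\ge1\}$, use Lemma 6. For $\omega Y_0\mathbf 1\{\nu<1\}$, multiply by a small constant and use Lemma 5, with $\tau=m_0$ and $R=\{\nu\le d\}$.

For $j\ge1$, apply Lemma 5 with
$$U=c4^j\omega U_j,\qquad\tau=m_j,\qquad R=\{\nu\le4^j+d\}.$$
Its first condition is clear. The second follows from (C.3). The third follows from $|U_j|\le C(K_j+K_{j-1})$, (B.2) and the Cauchy–Schwarz inequality. Thus
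$$|(\mathsf Q-\mathsf M)[\omega U_j]|\lesssim4^{-j}(\theta_j\sqrt q+\theta_j^2)+\eta\sqrt q+\eta^2.$$
Since $|U_j|\lesssim4^{-j}$ on $\mathcal G$, Lemmas 3 and 4 also bound the left side by $\lesssim4^{-j}q+\eta^2$.

Use the first bound when $\theta_j\le\sqrt q$, and the second otherwise. Both give $\lesssim4^{-j}\theta_j\sqrt q+\eta\sqrt q+\eta^2$. Apply (C.4) and sum over the $O(\Lambda)$ values of $j$. ∎

Taking $\omega=1$ and using (C.5) proves the first half of Proposition 1.

### C.2. The tail dependence function

By a union bound over a grid, it suffices to treat $g(w)=\max_ix_iw_i$ for one $x\in(0,1]^d$, with constants independent of $x$.

Let $\Sigma$ be the union of the hyperplanes $\{y:\sqrt{x_i}\,y_i=\sqrt{x_k}\,y_k\}$, $i\ne k$. Put $\zeta(\alpha)=\operatorname{dist}(\sqrt\alpha,\Sigma)$. This function is homogeneous of degree $1/2$, and one urn draw changes it by at most one.

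*The local approximation.* For $\nu\ge1$, take $b_i=x_ip_i$, where $(p_i)$ is the probability vector proportional to
$$\big(x_i\mu_i-(1-\nu^{-1/2})g(\mu)\big)_+ .$$
These numbers are $C$-Lipschitz in $\mu$, and their sum is at least $\nu^{-1/2}g(\mu)$. Hence $|\partial_\mu p_i|\le C\sqrt\nu/g(\mu)$. Since $x_i\mu_i\le g(\mu)$, we obtain $\|\partial_\mu v\|\le C\sqrt\nu$.

If $i$ maximizes $x_i\mu_i$ and $p_k>0$ for some $k\ne i$, then
$$0\le\sqrt{x_i\alpha_i}-\sqrt{x_k\alpha_k}\le\nu^{-1/2}\sqrt{x_i\alpha_i}\le\sqrt{x_i},$$
so $\zeta(\alpha)\le1$. Therefore, where $\zeta(\alpha)>1$, we have $b=x_ie_i$ and
$$\|\partial_\mu v\|\le C,\qquad|Y(\alpha,w)-x_iw_i|\le CK(\mu,w).\tag{C.6}$$
In all cases $|g(w)-Y_j|\le C(\sqrt{K_j}+K_j)$. By Lemma 3, the last term of (C.2) contributes $\lesssim\eta$.

*The regions.* Put
$$R_j=\{\nu\le\min(4^j+1,n^2),\ \zeta(\alpha)\le10\Lambda+2\}\cup\{\nu\le d\}.$$
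If $\alpha\in R_j$ has level $l$ and sees $w$, then $\sqrt w$ lies on the unit sphere within $C\Lambda2^{-l}$ of $\Sigma$. This band meets $\lesssim2^{l(D-1)}$ dyadic cubes of side $2^{-l}$. Hence $N(R_j)\lesssim n\vartheta_j^2$.

Lemma 2(b), applied to the $R_l$, now gives
$$\beta_\Omega(v)\lesssim\beta_\Omega(0)+\sum_l2^{-l}(\vartheta_l^2+\eta^2)\lesssim\rho_n+\eta^2.$$
So $Y_0$, treated as in Lemma 7, contributes $\lesssim\rho_n+\eta$.

*The increments.* Fix $1\le j\le J$. Let $\mathcal N_j$ be the event that $\nu<4^j$ and $\zeta(\alpha^{[m]})\le10\Lambda$ for all $m\le m_j$. Let $\mathcal F_j$ be the event that $\mathcal N_j$ fails, and that $\alpha_{(j-1)}$ and $\alpha_{(j)}$ both have $\zeta>1$ and the same maximizing index.

On $\mathcal G\cap\{\nu<4^j\}$, one of these two events occurs. Indeed, there
$$\big|\sqrt{\alpha^{[m]}}-\sqrt{(\nu+m)w}\big|\le\Lambda\qquad(m\le m_j).$$
If $\mathcal N_j$ fails, it follows that $\zeta(\nu_{(j)}w)>9\Lambda$. As $\nu_{(j)}\le5\nu_{(j-1)}$, also $\zeta(\nu_{(j-1)}w)>4\Lambda$. So $\sqrt{\alpha_{(j-1)}}$ and $\sqrt{\alpha_{(j)}}$ lie in the same component of $\Sigma^c$ as $\sqrt w$, at distance more than one from $\Sigma$. By Lemma 3, the part of $U_j$ outside $\mathcal N_j\cup\mathcal F_j$ thus contributes $\lesssim\eta^2$.

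On $\mathcal F_j$, (C.6) gives $|U_j|\le C(K_j+K_{j-1})$. Lemma 5 applies to $c4^jU_j\mathbf 1_{\mathcal F_j}$ as in Lemma 7, and the contribution is $\lesssim r_n+\eta$.

On $\mathcal N_j$, apply Lemma 5 with $U=c2^jU_j\mathbf 1_{\mathcal N_j}$ and $R=R_j$. Let $\tau$ be the smaller of $m_j$ and the first $m$ with $\zeta(\alpha^{[m]})>10\Lambda$. We check the three conditions.

1. Outside $R_j$ we have $\tau=0$, and $\tau=0$ implies $U=0$.
2. If $\tau\ge1$, then $\alpha^{[\tau]}$ has concentration below $4^j+1$ and $\zeta\le10\Lambda+1$. By (C.3), adding $tu$ preserves positivity and the concentration, and moves the square root by at most one.
3. This follows from (B.2) and $2^j\sqrt K\le1+4^jK$.

The contribution is $\lesssim2^{-j}\vartheta_j+\eta\le\rho_n+\eta$. Summing over $j$ completes the proof. ∎

## Appendix D. Proof of Proposition 2

The measure $\bar G$ is an $R$-modification of $G$ for $R=\{\nu\le\max(d,\nu_*)\}$, and $N(R)\le C$. Lemma 1 gives
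$$E_\pi[L(\bar G)\mathbf 1\{H_{\bar G}g\in B\}]\le e^{\Lambda^C}E_\pi[L(G)\mathbf 1\{H_Gg\in B^+\}].$$
It remains to show that
$$E_\pi L(G)\le\exp(\Lambda^Cn\bar r_n^2)\,E_\pi L(\bar G).\tag{D.1}$$
By section 2.3,
$$L(\bar G)\ge p^nL(G)\ge e^{-Cn|m(G)-\gamma_0|}L(G).\tag{D.2}$$
This proves (D.1) if $\bar r_n\ge\Lambda^{-C_1}$, for any fixed $C_1$. Assume the contrary, with $C_1$ large.

Fix $j$ with $4^j\ge4/\lambda$, write $z=\mu_{(j)}$, and take $s=\Lambda^2$. With $\pi_n^0$-probability at least $1/2$,
$$|m(G)-\gamma_0|\lesssim\bar r_n,\qquad H_G[ww^\top]\ge\tfrac34\lambda I,\qquad|(\mathsf Q-\mathsf M)z|\lesssim n^{-1/2}.$$
The first two statements follow from Proposition 1 and (R2). The third follows from Lemma 4 on $\{\nu\ge4^j\}$, and from Lemma 5, with $u=0$, on $\{\nu<4^j\}$.

The covariance matrix of $\varphi_{\alpha_{(j)}}$ is at most $4^{-j}I$. Hence $\mathsf M[zz^\top]\ge\frac12\lambda I$, while $\mathsf Mz=m(G)$. The vector $y=\mathsf M[zz^\top]^{-1}(\gamma_0-m(G))$ therefore satisfies
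$$|y|\lesssim\bar r_n,\qquad\mathsf M[(1+y\cdot z)z]=\gamma_0.$$
Round it to the grid $n^{-1}\mathbb Z^d$. By the pigeonhole principle, there are a *non-random* $y$, with $|y|\lesssim\bar r_n$ and $|y|\le1/2$, and an event $\mathcal E$ with $\pi_n^0(\mathcal E)\ge n^{-C}$, on which
$$|\mathsf M[(1+y\cdot z)z]-\gamma_0|\le C/n,\qquad|(\mathsf Q-\mathsf M)z|\lesssim n^{-1/2}.$$

For $G\in\mathcal E$, let $G'$ be the law of $\alpha_{(j)}$ under $\mathsf M$ tilted by $1+y\cdot z$. Summing coordinates shows that the normalizing constant is $1+O(1/n)$. So $m(G')$ lies in a closed ball $B_0$ of radius $C/n$ around $\gamma_0$. By (B.1),
$$P_n\log(h_{G'}/h_G)\ge(\mathsf Q-\mathsf M)[y\cdot z]-|y|^2\ge-\Lambda^C\bar r_n^2 .$$

Now $G'$ is a $\{\nu\le4^j+d\}$-modification of $G^f$, where $f=\log(1+y\cdot\mu)$. Lemma 1, with $g(w)=w$, gives
$$L(G)\mathbf 1_{\mathcal E}\le\exp(\Lambda^Cn\bar r_n^2)\,Z_{B_0}(G^f).$$
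Integrate with respect to $\pi$. The left side gives at least $n^{-C}E_\pi L(G)$. By (P4) and (D.2),
$$E_\pi Z_{B_0}(G^f)\le e^{2a}E_\pi[L(G)\mathbf 1\{m(G)\in B_0^+\}]\le C\,E_\pi L(\bar G).$$
This proves (D.1). ∎

## Appendix E. Proof of Theorem 2

### E.1. The posterior has limited resolution

Let $\mathcal K\subset\mathbf S_d$ be the ball of center $\gamma_0$ and radius $0.9/d$. By (A.2),
$$\varphi_\alpha(w)\le C\nu^{D/2}e^{-\nu|w-\mu|^2/2}\qquad(w\in\mathcal K).\tag{E.1}$$

Both examples below are supported within $0.8/d$ of $\gamma_0$, and belong to $\mathcal H_\lambda$ for some $\lambda=\lambda(d)$. With probability tending to one, the sample satisfies (R1), (R2) and $\delta_n\le\Lambda n^{-1/2}$. We work with such a sample.

Take $s=\Lambda^{C}nr_n^2$ with $C$ large, so that $\eta\lesssim r_n$ and $s=o(n)$. By Proposition 2, a typical lower bound for $H_Gg$ then holds for $Hg$, up to $O(1/n)$, with $\pi_n$-probability at least $1-e^{-\Lambda^2}$. It thus suffices to study the free posterior.

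**Lemma 8.** *Let $n^{-1/2}\le\sigma\le1$. Suppose that at least $n/2$ data points are* isolated*, meaning that no other data point lies within distance $\sigma$. Then typically $G(\nu\le9\Lambda^2/\sigma^2)\ge1/8$.*

*Proof.* Use the labels of (P3). Call a label *narrow* if $\nu>9\Lambda^2/\sigma^2$, and call a data point *stray* if its label does not see it.

Given $G$, the expected number of strays is at most $n\mathsf Q(\mathcal G^c)$, which is typically $o(n)$. By Hoeffding's inequality, there are then at most $n/20$ strays, except with probability $e^{-cn}$.

Given the partition, a singleton cluster has a narrow label with probability at most $C\int_{\nu>9\Lambda^2}\nu^{D/2}dG_0=o(1)$. These events are independent. So there are at most $n/20$ narrow singletons, except with probability $e^{-cn}$.

A non-stray point with a narrow label is within $\sigma/2$ of the label's mean. An isolated point with a narrow label is therefore a stray, a singleton, or the only non-stray point in a cluster containing a stray. There are at most $3n/20$ such points. So more than $n/4$ data points have labels that are not narrow.

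Given the labels, $G(\nu\le9\Lambda^2/\sigma^2)$ is thus a beta variable, with first parameter at least $n/4$ and parameter sum $n+a$. It exceeds $1/8$ except with probability $e^{-cn}$. ∎

### E.2. Part (a)

Take two $(D-1)$-dimensional discs of radius $1/(4d)$ in $\mathbf S_d$. They are centered at $\gamma_0\pm(e_1-e_2)/(3d)$, and lie in $\{w_1=2w_2\}$ and $\{w_2=2w_1\}$ respectively. Let $H_0$ be the equal mixture of their uniform laws. It has mean $\gamma_0$ and is not carried by a hyperplane. Let $H_{0,n}$ be its convolution with the uniform law on the centered $D$-dimensional ball of radius $1/n$. The argument applies to both measures.

A ball of radius $\sigma=\rho_n/\Lambda$ has mass at most $C\sigma^{D-1}=o(1/n)$. By Markov's inequality, the hypothesis of Lemma 8 holds with probability tending to one. So typically $G(\nu\le\nu_1)\ge1/8$, where $\nu_1=9\Lambda^4/\rho_n^2$.

Consider
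$$\begin{aligned}g(w)&=\min(|w_1-2w_2|,\,|2w_1-w_2|)\\&=4\max(\tfrac12w_1,w_2)+4\max(w_1,\tfrac12w_2)-3\max(w_1,w_2)-2(w_1+w_2).\end{aligned}$$
Its true integral is $O(1/n)$. The set $\{g\le t\}$ consists of two slabs of width at most $Ct$. By (E.1), for $t=c/\sqrt{\nu_1}$, every component with $\nu\le\nu_1$ gives mass at most $1/2$ to $\mathcal K\cap\{g\le t\}$.

Proposition 1, applied to a fixed smooth cutoff, gives $H_G(\mathcal K^c)=o(1)$. Hence $H_G(g>t)\ge1/16-o(1)$, and $H_Gg\gtrsim\rho_n$. Transfer this bound to $H$. The linear term of $g$ has the same integral under all angular measures, so one of the three maxima carries an error $\gtrsim\rho_n$. ∎

### E.3. Part (b)

Here $D\ge5$ and $r_n=n^{-2/D}$. Put $\varrho(w)=|w-\gamma_0|^2-(2d)^{-2}$, so that $g=\varrho^2$. For a large constant $k$, chosen last, set
$$b=\Lambda^k,\qquad\sigma=(nb^2)^{-1/D},\qquad\Delta=b\sigma,\qquad\mathcal T=\Delta\mathbb Z\cap[-1/b,1/b].$$
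Then $r_n=\sigma^2b^{4/D}$ and $\Delta^{-D}/n=b^{2-D}$. The powers of $\Lambda$ hidden in $\lesssim$ will not depend on $k$.

To draw from $H_{0,n}$, choose $u\in\mathcal T$ uniformly, draw a uniform point of the sphere $\{\varrho=u\}$, and add uniform noise of radius $1/n$. This law has mean $\gamma_0$. It tends to the uniform law on $\{\varrho=0\}$, so it belongs to some fixed $\mathcal H_\lambda$.

A ball of radius $\sigma/\Lambda$ meets at most one thickened sphere. Its mass is at most $Cb\Delta(\sigma/\Lambda)^{D-1}=o(1/n)$. As before, Lemma 8 gives typically
$$G(\nu\le\nu_1)\ge1/8,\qquad\nu_1=9\Lambda^4/\sigma^2 .\tag{E.2}$$

For $|u|\le1/b$ and $t\le\Delta/4$,
$$\int_{|\varrho-u|\le t}\varphi_\alpha\le Ct\sqrt\nu,\qquad\int_{\operatorname{dist}(\varrho,\mathcal T)\le t}\varphi_\alpha\le Ct(\sqrt\nu+1/\Delta).\tag{E.3}$$
To see this, use orthonormal coordinates centered at $\gamma_0$. Both sets lie in $\mathcal K$, and at each of their points some coordinate has modulus at least $c$. On the half-lines where that coordinate varies and keeps modulus at least $c$, $\varrho$ is monotone with slope of order one. The sets meet such a half-line in intervals of length at most $Ct$: one interval for the first set, and intervals $c\Delta$ apart for the second. Now integrate (E.1) by Fubini's theorem.

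We also use that $\varrho$ is $2$-Lipschitz, so that
$$\alpha\text{ sees }w\quad\Longrightarrow\quad|\varrho(\mu)-\varrho(w)|\le3\Lambda/\sqrt{\min(\nu,n^2)}.\tag{E.4}$$

*Step 1: broad components have little mass.* Let $\nu_0=(30\Lambda/\Delta)^2$ and $q=G(\nu<\nu_0)$. By (E.3), for $t_0=c/\sqrt{\nu_0}$, each component with $\nu<\nu_0$ gives mass at least $1/2$ to $\{\operatorname{dist}(\varrho,\mathcal T)>t_0\}$.

Let $j$ be minimal with $2^j\ge10\Lambda/t_0$. By (E.4), if $\alpha_{(j)}$ sees both $w$ and a data point, then $\operatorname{dist}(\varrho(w),\mathcal T)\le t_0$. By Lemma 3, the event
$$V=\{\nu<\nu_0,\ \alpha_{(j)}\text{ sees no data point}\}$$
therefore has $\mathsf M(V)\ge q/2-n^{-2}$.

Take the law of $\alpha_{(j)}$ under $\mathsf M$ tilted by $1-\frac12\mathbf 1_V$, and mix in $\delta_{\mathbf 1}$ with weight $1/n$. This is a $\{\nu\le4^j+d\}$-modification $G'$ of $G$. By (A.3), at the data,
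$$h_{G'}\ge\frac{(1-1/n)\,h_G}{1-\mathsf M(V)/2}.$$
Lemma 2(a) gives
$$q\lesssim2^{jD}/n+\eta^2\lesssim b^{2-D}.\tag{E.5}$$

*Step 2: decomposition of the error.* Let $F:\mathbb R\to[-1/b,1/b]$ be $2$-Lipschitz and equal to $u$ on $[u-\Delta/4,u+\Delta/4]$, for each $u\in\mathcal T$. Put $\omega(\alpha)=F(\varrho(\mu))\mathbf 1\{\nu\ge\nu_0\}$. With $\varrho=\varrho(w)$, we have $g(w)=X_1+X_2+X_3$, where
$$X_1=\mathbf 1\{\nu<\nu_0\}\varrho^2,\qquad X_2=2\omega\varrho-\omega^2,\qquad X_3=\mathbf 1\{\nu\ge\nu_0\}(\varrho-\omega)^2 .$$

By Lemma 7, (C.5) and (E.5),
$$|(\mathsf Q-\mathsf M)X_1|\lesssim r_nb^{1-D/2}+\eta^2+\Delta^{2-D}/n\lesssim\sigma^2\big(b^{4/D+1-D/2}+b^{4-D}\big).$$

For $X_2$, apply Lemma 7 to the functions $\varrho$ and $1$, with weights $b\omega$ and $(b\omega)^2$. These weights vanish for $\nu<\nu_0$, and their Lipschitz constants are at most $8b\le\nu_0$. By (E.4), their derivatives vanish at every $\alpha$ that sees a data point. The region
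$$\{\nu\le d\}\cup\{\nu\le n^2,\ \alpha\text{ sees no data point}\}$$
has $N\le C$, so it contains $\lesssim s$ heavy atoms. Both terms $\beta$ are therefore $\lesssim r_n+\eta^2$, and
$$|(\mathsf Q-\mathsf M)X_2|\lesssim r_n/b=\sigma^2b^{4/D-1}.$$

Under $\mathsf Q$, on $\mathcal G\cap\{\nu\ge\nu_0\}$, (E.4) shows that $\omega$ is the level $u$ of the sphere from which $w$ was drawn. So $X_3\le4/n^2$ on $\mathcal G$, and $\mathsf QX_3\lesssim r_n^2$.

Under $\mathsf M$, the first bound of (E.3) shows that $|\varrho-\omega|>c/\sqrt{\nu_1}$ with conditional probability at least $1/2$ whenever $\nu\le\nu_1$. By (E.2) and (E.5), for large $k$,
$$\mathsf MX_3\ge c\,(1/8-q)/\nu_1\gtrsim\sigma^2 .$$

*Step 3: conclusion.* Since $D\ge5$, all the exponents of $b$ in the bounds for $X_1$ and $X_2$ are at most $-1/5$. Thus, with $C$ independent of $k$,
$$H_Gg-P_ng\ge\sigma^2\big(\Lambda^{-C}-\Lambda^Cb^{-1/5}\big).$$
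Choose $k>10C$. The right side is then at least $\Lambda^{-\kappa}r_n$ for some $\kappa$. Finally, $|P_ng-H_{0,n}g|\le\Lambda n^{-1/2}$ with probability tending to one. This is negligible because $2/D<1/2$. ∎

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 31:1033–1053.

Boldi, M.-O. and Davison, A. C. (2007). A mixture model for multivariate extremes. *Journal of the Royal Statistical Society B*, 69:217–229.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Annals of Statistics*, 43:2353–2383.

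Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40:40–50.

Franssen, S., Nguyen, J. and van der Vaart, A. (2024). The Bernstein–von Mises theorem for semiparametric mixtures. arXiv:2412.00219.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29:1233–1263.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Nguyen, H. D. and Gupta, M. (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

Padoan, S. A. and Rizzelli, S. (2022). Consistency of Bayesian inference for multivariate max-stable distributions. *Annals of Statistics*, 50:1490–1518.

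Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Annals of Statistics*, 40:1489–1523.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. *Annals of Statistics*, 38:146–180.

Sabourin, A. and Naveau, P. (2014). Bayesian Dirichlet mixture model for multivariate extremes: a re-parametrization. *Computational Statistics and Data Analysis*, 71:542–567.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100:623–640.

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *Journal of Functional Analysis*, 185:274–296.
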